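\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Taker}{\mathrm{taker}}
\newcommand{\takerfee}{c_{\mathrm{taker}}}
\newcommand{\makerfee}{c_{\mathrm{maker}}}

\title[The effect of a predictable clock]{The effect of a predictable clock on
order execution under latency and uncertain volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A limit order that spends time in transit may be marketable when it reaches the
exchange, and its sender then pays the taker fee. Ma, Saggese and Smith optimize
a sequence of such orders, sent on a fixed clock, against a Brownian price. We
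determine how far more frequent repricing can lower the probability of paying
the fee when the price is only known to be a continuous martingale with
volatility in $[1,\kappa]$, $\kappa>1$. The latency and the deadline are fixed.
The trader sells one share using at most $n$ orders, any number of which may be
in transit at once. If the limit prices may be randomized but the sending times
are functions of the observed price, the best worst-case probability has exact
order $n^{-\beta}$, for an explicit $\beta=\beta(\kappa)\in(\frac12,1)$.
Randomized sending times achieve $1/n$, which is optimal. With no randomization,
the decay is slower than any given power of $n$ once $\kappa$ is large enough.
The main step extends the anomalous concentration of controlled martingales from
one time to arbitrarily many, by means of a monotone functional for Barenblatt's
equation.
\end{abstract}

\maketitle

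\tableofcontents

\section{Introduction}

A seller who wants a maker rebate has to get an order into the book before the
bid reaches the limit price. If the market moves away, the price must be lowered
to meet the deadline. Each revision travels to the exchange while the market
keeps moving, and may cross the bid on arrival. Small revisions are safer than
large ones, so it is natural to make many of them.

Ma, Saggese and Smith \cite{MSS} study this problem for a Brownian bid and a
constant latency. They cut the horizon into equal windows, send one order per
window, and choose the limit prices by backward induction. They normalize
volatility by scaling, and they point out that their recursion can be run with
probabilities taken from other price models. The resulting policy is
deterministic, and its sending times are known in advance. We ask how much can
be gained by using more orders, and whether these two features limit the gain.

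Latency has been studied in several other models. Moallemi and Sa\u{g}lam
\cite{MS} give a closed-form expression for its cost. Lehalle and Mounjid
\cite{LM} consider adverse selection, and Gao and Wang \cite{GW} consider a
market maker who quotes periodically. Random delays are treated in
\cite{CS, BHS}, and \cite{Mac} measures how latency changes the share of volume
filled on arrival. Robust quoting under ambiguous drifts and intensities is
studied in \cite{CDJ}. To our knowledge, none of these works bounds the taker
probability in terms of the number of orders, or shows a need for random timing.

We keep the fill rule of \cite{MSS} and let the volatility be any adapted
process with values in $[1,\kappa]$. This is the uncertain volatility model of
\cite{ALP, Ly}. The trader may send $n$ orders at arbitrary stopping times,
without waiting for earlier ones to arrive. For fixed latency and deadline, the
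least worst-case probability of paying the taker fee behaves as follows.
\begin{enumerate}
\item Predictable clock. If only the limit prices may be randomized, its order
is $n^{-\beta}$, where $\frac12<\beta<1$ for every $\kappa>1$. Equal windows
attain this order. No uneven or price-dependent choice of times improves it.
\item Random clock. If the sending times may also be randomized, its order is
$1/n$ for every $\kappa\geq1$.
\item No randomization. For each $\eta>0$ it is at least of order $n^{-\eta}$,
provided $\kappa$ is large enough.
\end{enumerate}
For example, $\beta=\frac34$ at $\kappa\approx2.04$. A taker probability
$\varepsilon$ then takes on the order of $\varepsilon^{-4/3}$ orders on a
predictable clock, against $\varepsilon^{-1}$ on a random one.

The number $\beta-\frac12$ is the anomalous exponent of Barenblatt's equation
\cite{BS, KPV}. It is known to govern the largest probability with which a
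controlled martingale can be near zero at \emph{one} prescribed time; see
\cite{McN, AT, GPZ, AZ}, which are the closest earlier results. Used on a single
price revision in our argument, this gives only $n^{-2\beta}$, which is smaller
than $1/n$. All $n$ revisions have to be exploited together, however their times
are clustered, with no loss that grows with $n$. Theorem \ref{thm many} does
this, and we believe it is new. Its proof uses a functional of the form
$\int L(x,v,v_x)\,dx$. Such functionals for scalar parabolic equations go back
to Zelenyak \cite{Ze}. The one built here is monotone along the flow and also
superadditive. The benefit of a random clock is an instance of the principle
that Poisson arrivals see time averages \cite{Wo}.

Section \ref{sec: model} describes the model and states the results. Section
\ref{sec: lower} proves the lower bounds, and Section \ref{sec: upper} gives the
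matching policies. Theorem \ref{thm many} is proved in the Appendix.

As in \cite{MSS}, there are no ticks, queues, partial fills, post-only orders or
market impact. Our matching bounds concern the risk-neutral reward. For
exponential utility we obtain only the lower bounds on the loss.

\section{The uncertain volatility price model}
\label{sec: model}

Fix a latency $\ell>0$, a deadline $T>\ell$ and $\kappa\geq1$. A
\emph{$\kappa$-martingale} is a continuous martingale $X$ with $X_0=0$ and
$dt\leq d\langle X\rangle_t\leq\kappa^2dt$. The bid is a $\kappa$-martingale, so
$\kappa=1$ is the Brownian model. Positive constants $c$ and $K$ may change from
line to line. They depend on $\ell$, $T$ and $\kappa$, but never on $n$ or the
policy.

\subsection{Formalism}

The trader has one share to sell, and a random seed $\zeta$ independent of $X$.
A \emph{policy} consists of stopping times $0\leq S_1\leq\dots\leq S_n\leq\infty$
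of the raw filtration generated by $\zeta$ and $X$, and limit prices
$Y_k\in[-\infty,\infty]$ known at time $S_k$. These are Borel functions of
$(\zeta,X)$, the same for every price law.
\begin{itemize}
\item Order $k$ arrives at $T_k=S_k+\ell$ and replaces order $k-1$.
\item If $X_{T_k}\geq Y_k$, it receives a \emph{market fill} at the bid.
\item Otherwise it receives a \emph{limit fill} if $X$ reaches $Y_k$ during
$(T_k,T_{k+1}]$, where $T_{n+1}=\infty$.
\item Trading ends at the first fill or at time $T$, whichever comes first.
Later orders are ignored. A share unsold at $T$ is sold at the bid by a market
order.
\end{itemize}
The value $Y_k=\infty$ is a cancellation. A policy has a \emph{predictable
clock} if the $S_k$ do not depend on $\zeta$. It is \emph{deterministic} if the
$Y_k$ do not either. The policies of \cite{MSS} are deterministic, with each
expiry counted as a cancellation.

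Write ``taker'' for the event that there is no limit fill. Assume
$\takerfee>\makerfee$. The total reward of \cite{MSS} is the bid at the time of
sale, less half the spread and the applicable fee. By optional stopping, its
expectation is
\begin{equation}\label{eq reward}
-\tfrac12\,\mathrm{spread}-\makerfee-(\takerfee-\makerfee)\,P(\Taker).
\end{equation}
By Jensen's inequality, \eqref{eq reward} also bounds the exponential utility
criterion of \cite{MSS} from above, for every positive risk aversion. We
therefore study
\[
\varepsilon_n=\inf_{\text{policies}}\ \sup_{\kappa\text{-martingales}}P(\Taker).
\]
We write $\varepsilon_n^{\rm det}\geq\varepsilon_n^{\rm pred}\geq
\varepsilon_n^{\rm rand}$ when the infimum runs over deterministic policies,
policies with a predictable clock, and all policies, respectively.

\subsection{The exponent}

Let $M$ be Kummer's function and $D_\mu$ the parabolic cylinder function. We use
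their standard properties from \cite[Chapters 12, 13]{DLMF}. For $0<\nu\leq1$,
the equation
\begin{equation}\label{eq ode}
f''+zf'+2\nu f=0
\end{equation}
has the following solutions, both positive on $(0,\infty)$:
\[
f_\nu(z)=ze^{-z^2/2}M(1-\nu,\tfrac32,\tfrac{z^2}2),\qquad
g_\nu(z)=e^{-z^2/4}D_{2\nu-1}(z).
\]
At zero, $f_\nu\sim z$. At infinity, $g_\nu\sim z^{2\nu-1}e^{-z^2/2}$ and
$zg_\nu'/g_\nu=-z^2+O(1)$. For any solution $f$, the function $(1-z^2)f-zf'$ has
derivative $-2(1-\nu)zf$. It vanishes at zero for $f_\nu$ and at infinity for
$g_\nu$. Hence
\begin{equation}\label{eq sturm}
\frac{zf_\nu'(z)}{f_\nu(z)}>1-z^2>\frac{zg_\nu'(z)}{g_\nu(z)}
\qquad(z>0,\ 0<\nu<1).
\end{equation}

For $\frac12<\nu\leq1$, the derivatives
$f_\nu'=e^{-z^2/2}M(-\nu,\frac12,\frac{z^2}2)$ and
$g_\nu'=-e^{-z^2/4}D_{2\nu}$ have exactly one positive zero each, say $a(\nu)$
and $b(\nu)$. These are continuous in $\nu$. By Sturm comparison, $a$ decreases
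and $b$ increases. Also $a(1)=b(1)=1$, and $b(\nu)\to0$ as $\nu\to\frac12$. So
for $\kappa>1$ there is a unique $\beta\in(\frac12,1)$ with
\begin{equation}\label{eq beta}
a(\beta)=\kappa\,b(\beta).
\end{equation}
It decreases from $1$ to $\frac12$ as $\kappa$ increases from $1$ to $\infty$.

\begin{remark}
The numbers $a(\beta)$ and $b(\beta)$ are Davis's best constants \cite{Da} in
the two-sided comparison of $\|B_\tau\|_{2\beta}$ with
$\|\tau^{1/2}\|_{2\beta}$ for stopped Brownian motion.
\end{remark}

We next recall the self-similar solution of \cite{BS, KPV}. Put $a=a(\beta)$.
Let $\sigma(z)=1$ for $z<a$ and $\sigma(z)=\kappa$ for $z\geq a$. Let $V$ equal
$f_\beta$ on $[0,a]$, and on $[a,\infty)$ let it be the multiple of
$g_\beta(z/\kappa)$ that makes it continuous. Then $V$ has a Lipschitz
derivative, increases up to $a$, decreases afterwards, and satisfies
\begin{equation}\label{eq V}
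\sigma^2V''+zV'+2\beta V=0\qquad(z\neq a).
\end{equation}
Define
\[
F(z)=\int_{|z|}^\infty V,\qquad U(s,x)=s^{1/2-\beta}F(x/\sqrt s).
\]
Integrating \eqref{eq V} gives $\sigma^2F''+zF'+(2\beta-1)F=0$ for $z>0$.
Therefore $U$ solves Barenblatt's equation
\begin{equation}\label{eq G}
u_s=G(u_{xx}),\qquad G(r)=\tfrac12\max(r,\kappa^2r).
\end{equation}

\subsection{Risk of execution as a market order}

The following bounds hold for all $n\geq1$.

\begin{thm}\label{thm pred}
For $\kappa>1$ and $\beta$ as in \eqref{eq beta},
$\ cn^{-\beta}\leq\varepsilon_n^{\rm pred}\leq Kn^{-\beta}$.
\end{thm}

\begin{thm}\label{thm rand}
For $\kappa\geq1$, $\ c/n\leq\varepsilon_n^{\rm rand}\leq K/n$.
\end{thm}

\begin{thm}\label{thm det}
For every $\eta>0$ there is $\kappa_\eta$ such that
$\varepsilon_n^{\rm det}\geq cn^{-\eta}$ whenever $\kappa\geq\kappa_\eta$. Here
$c$ may also depend on $\eta$.
\end{thm}

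When $\kappa=1$ there is only one price law, and some value of the seed does at
least as well as the average. The three quantities then coincide. The
differences between them cannot be seen in the Brownian model.

\subsection{Concentration at many times}

The lower bound in Theorem \ref{thm pred} rests on the next result. Its constant
depends neither on the number of times nor on their spacing.

\begin{thm}\label{thm many}
Let $\kappa>1$ and $0<H_0<H$. There is $c=c(\kappa,H_0,H)>0$ with the following
property. For any finitely many $t_k\in[H_0,H]$ and $\delta_k\geq0$ with
$Q=\sum_k\delta_k^2\leq1$, some $\kappa$-martingale $Z$ satisfies
\begin{equation}\label{eq many}
\E\sum_k(\delta_k-|Z_{t_k}|)_+\geq cQ^\beta.
\end{equation}
\end{thm}

For Brownian motion the left side has order $Q$. The exponent $\beta$ cannot be
lowered, even for one time $t$. Indeed, $U(t-r+\delta^2,Z_r)$ is a
supermartingale in $r\leq t$, and
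\begin{equation}\label{eq tent}
(\delta-|x|)_+\leq K\delta^{2\beta}U(\delta^2,x).
\end{equation}

\section{The limits of repricing}
\label{sec: lower}

We first find a period in which the trader lowers the limit price by a fixed
amount. Because of latency, the times of these reductions are settled before the
period begins. We then choose a price that is unusually likely to be near its
running high at those times.

\subsection{Steps of the limit price}

Fix a policy with a predictable clock, and set $Y_k=\infty$ whenever $T_k>T$.
Define
\[
y_0=2,\qquad y_k=\max\{1,\min(2,Y_1,\dots,Y_k)\},\qquad\delta_k=y_{k-1}-y_k.
\]
Then $\sum_k\delta_k\leq1$. If $\delta_k>0$, all earlier limit prices are at
least $y_{k-1}$, and $Y_k\leq y_k$. So order $k$ receives a market fill whenever
\begin{equation}\label{eq fill}
X_t<y_{k-1}\ \text{ for all }t\leq T_k,\qquad X_{T_k}\geq y_k.
\end{equation}
These events are disjoint for different $k$.

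Let $\bar\delta_k$ be the average of $\delta_k$ over the seed, with the price
path held fixed. Put $\Delta=\ell/3$ and $r_j=j\Delta$. Let $J$ be the least
integer with $r_{J+2}\geq T$. For $0\leq j<J$, set
\[
I_j=\{k:r_{j+2}<T_k\leq r_{j+3}\},\qquad
A_j=\Big\{\sup_{t\leq r_j}|X_t|\leq\tfrac12,\ \
\sum_{k\in I_j}\bar\delta_k\geq\frac1{2J}\Big\}.
\]
Orders in $I_j$ are sent by time $r_j$. Hence $I_j$, $A_j$ and
$(T_k,\bar\delta_k)_{k\in I_j}$ are determined by the path up to $r_j$. On
$A_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq CS}
\frac1{4J^2n}\leq\sum_{k\in I_j}\bar\delta_k^2\leq1.
\end{equation}

\begin{lem}\label{lem steps}
If $X$ is a Brownian motion, then either $P(\Taker)\geq c$, or $P(A_j)\geq c$
for some $j$.
\end{lem}

\begin{proof}
Let $A=\{\sup_{t\leq T}|X_t|\leq\frac12\}$. If $A$ occurs and
$\sum_k\delta_k<1$, every limit price exceeds $1$ and no order is filled. Thus
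\[
P(\Taker)\geq\E\Big[\one_A\Big(1-\sum_k\bar\delta_k\Big)\Big]
\geq\tfrac12P\Big(A,\ \sum_k\bar\delta_k<\tfrac12\Big).
\]
If the last probability is below $P(A)/2$, then $\sum_jP(A_j)\geq P(A)/2$.
\end{proof}

In the first case all three lower bounds hold for the policy. For the rest of
this section we fix $j$ with $P(A_j)\geq c$.

\subsection{A price that stays near its high}

Write $N_t^*=\sup_{r\leq t}N_r$. Fix a Lipschitz function $\phi$ with
$\one_{[1/2,5/2]}\leq\phi\leq\one_{[1/4,3]}$.

\begin{lem}\label{lem high}
Let $\kappa>1$. For finitely many $t_k\in[\Delta,2\Delta]$ and $\delta_k\geq0$
with $Q=\sum_k\delta_k^2\leq1$, some $\kappa$-martingale $N$ satisfies
\begin{equation}\label{eq high}
\E\sum_k(\delta_k-N^*_{t_k}+N_{t_k})_+\,\phi(N^*_{t_k})\geq cQ^\beta.
\end{equation}
\end{lem}

\begin{remark}[Random data]\label{rem select}
For a fixed number of terms, the left sides of \eqref{eq many} and
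\eqref{eq high} are uniformly continuous in $(t_k,\delta_k)_k$, uniformly over
$\kappa$-martingales. On a compact set of data with $Q>0$, finitely many
martingales therefore achieve half of either bound. This lets us choose the
martingale measurably when the data are random.
\end{remark}

\begin{proof}[Proof of Lemma \ref{lem high}]
Assume $Q>0$. Run $N$ as a Brownian motion until the time $\theta$ at which it
reaches $2$. If $\theta>\Delta/2$, let it remain Brownian. Otherwise take $Z$
from Theorem \ref{thm many} for the times $t_k-\theta\in[\Delta/2,2\Delta]$, and
put
\[
N_{\theta+t}=2-\int_0^t\operatorname{sgn}(Z)\,dZ.
\]
Tanaka's formula and Skorokhod's lemma give
$N^*_{\theta+t}-N_{\theta+t}=|Z_t|$. With
$R_k=(\delta_k-N^*_{t_k}+N_{t_k})_+$, it follows that
$\E\sum_kR_k\one_{\{N^*_{t_k}\geq2\}}\geq cQ^\beta$.

It remains to confine the high. Let $\theta_y$ be the time at which $N$ reaches
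$y$. We have
\[
\int_0^\infty\E\sum_kR_k\one_{\{1\leq N^*_{t_k}-y\leq2\}}\,dy\geq cQ^\beta,
\qquad
\int_0^\infty P(\theta_y\leq2\Delta)\,dy=\E N^*_{2\Delta}\leq K.
\]
The sum vanishes unless $\theta_y\leq2\Delta$. So for some $y$,
\[
\E\Big[\sum_kR_k\one_{\{1\leq N^*_{t_k}-y\leq2\}}\ \Big|\
\theta_y\leq2\Delta\Big]\geq cQ^\beta.
\]
Under this conditional law, take an independent Brownian motion $B$ and set
\[
\tilde N_t=B_{t\wedge\theta_y}+N_{t\vee\theta_y}-y.
\]
This is a $\kappa$-martingale in the filtration that reveals $N$ up to
$\theta_y$ at time zero. Suppose $|B|\leq\frac12$ on $[0,2\Delta]$, an
independent event of fixed positive probability. Whenever
$1\leq N^*_{t_k}-y\leq2$, we then have $\tilde N^*_{t_k}\in[\frac12,\frac52]$
and $\tilde N^*_{t_k}-\tilde N_{t_k}=N^*_{t_k}-N_{t_k}$. Hence $\tilde N$
satisfies \eqref{eq high}.
\end{proof}

\subsection{Predictable and random clocks}

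\begin{proof}[Proof of the lower bounds in Theorems \ref{thm pred} and
\ref{thm rand}]
Let $X$ be Brownian up to $r_{j+1}$, and also afterwards if $A_j$ fails. On
$A_j$, put
\[
X_{r_{j+1}+t}=X_{r_{j+1}}+N_t.
\]
Here $N$ is a $\kappa$-martingale whose law is chosen from the path up to $r_j$.
Given that path, $N$ is independent of the increments on $[r_j,r_{j+1}]$. Then
$X$ is a $\kappa$-martingale, and it does not depend on the seed.

Condition on the seed, on $N$, and on a path up to $r_j$ in $A_j$. For
$k\in I_j$, let $t_k=T_k-r_{j+1}\in[\Delta,2\Delta]$. Event \eqref{eq fill}
occurs if the gap $y_{k-1}-X_t$ stays positive on $[r_j,r_{j+1}]$ and ends in
the interval
\[
(N^*_{t_k},\ \delta_k+N_{t_k}].
\]
The gap starts in $[\frac12,\frac52]$. If $\phi(N^*_{t_k})>0$, the interval lies
in $[\frac14,4]$. On these ranges, the time-$\Delta$ transition density of
Brownian motion killed at zero is at least $c$. Sum over the disjoint events,
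and apply Jensen's inequality to the average over the seed. This gives
\begin{equation}\label{eq main}
P(\Taker)\geq c\,\E\Big[\one_{A_j}\sum_{k\in I_j}
(\bar\delta_k-N^*_{t_k}+N_{t_k})_+\,\phi(N^*_{t_k})\Big].
\end{equation}

For Theorem \ref{thm pred}, choose $N$ for the data $(t_k,\bar\delta_k)$ by
Lemma \ref{lem high} and Remark \ref{rem select}. By \eqref{eq CS}, the right
side of \eqref{eq main} is at least $cn^{-\beta}$.

For Theorem \ref{thm rand}, fix the seed of an arbitrary policy, which makes it
deterministic. Take $N$ Brownian, so that $X$ is Brownian whatever the seed. The
joint density of $(N_t^*,N_t^*-N_t)$ is at least $c$ on
$[\frac12,\frac52]\times[0,1]$ for $t\in[\Delta,2\Delta]$. So term $k$ of
\eqref{eq main} has conditional expectation at least $c\delta_k^2$, and
\eqref{eq CS} gives $P(\Taker)\geq c/n$. Now average over the seed.
\end{proof}

\subsection{Deterministic policies}

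Against a deterministic policy, the price can aim at the level of a step as well
as at its time. One step then suffices.

\begin{proof}[Proof of Theorem \ref{thm det}]
Let $\nu=\min(\eta/2,1/4)$. The functions
\[
f_\nu''=-(1+2\nu)ze^{-z^2/2}M(-\nu,\tfrac32,\tfrac{z^2}2),\qquad
g_\nu''=e^{-z^2/4}D_{2\nu+1}(z)
\]
have positive zeros $\tilde a$ and $\tilde b$. At these points \eqref{eq ode}
gives $zf'/f=-2\nu$, so $\tilde a^2>1+2\nu>\tilde b^2$ by \eqref{eq sturm}. Put
$\kappa_\eta=\tilde a/\tilde b$. Since $\varepsilon_n^{\rm det}$ is
nondecreasing in $\kappa$, we may take $\kappa=\kappa_\eta$.

Join $f_\nu$ on $[0,\tilde a]$ continuously to a multiple of $g_\nu(z/\kappa)$.
The result $W$ is $C^2$ and satisfies $\tilde\sigma^2W''+zW'+2\nu W=0$, where
$\tilde\sigma=1$ below $\tilde a$ and $\tilde\sigma=\kappa$ otherwise. Also
$0<W(z)\leq Kze^{-z^2/(2\kappa^2)}$ for $z>0$.

Let $X$ be Brownian up to $r_j$, and also afterwards if $A_j$ fails. Set
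$\delta=\min\{1/(2Jn),\sqrt\Delta\}$. On $A_j$, take the first $k\in I_j$ with
$\delta_k\geq\delta$, and let $Z_t=y_{k-1}-X_t$. Give $X$ volatility
$\tilde\sigma(Z_t/\sqrt{T_k-t})$ until $t_*=T_k-\delta^2$, and volatility
$\kappa$ afterwards. Here we use that an equation $dZ=\Sigma(t,Z)\,dB$ has a
weak solution whenever $\Sigma$ is Borel, bounded and bounded away from zero
\cite[\S2.6]{Kr80}.

The process $(T_k-t)^{-\nu}W(Z_t/\sqrt{T_k-t})$, stopped when $Z$ reaches zero,
is a bounded martingale on $[r_j,t_*]$. Its initial value is at least $c$. So,
given the past,
\[
\E\big[W(Z_{t_*}/\delta);\ Z>0\text{ on }[r_j,t_*]\big]\geq c\delta^{2\nu}.
\]
From $Z_{t_*}=z\delta>0$, the probability that $Z$ stays positive and ends in
$(0,\delta]$ at $T_k$ is
\[
\frac2{\kappa\sqrt{2\pi}}\int_0^1e^{-(z^2+y^2)/(2\kappa^2)}
\sinh\frac{zy}{\kappa^2}\,dy\geq cze^{-z^2/(2\kappa^2)}\geq cW(z).
\]
Thus \eqref{eq fill} has probability at least $c\delta^{2\nu}\geq cn^{-\eta}$.
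\end{proof}

\section{Rate-optimal repricing policies}
\label{sec: upper}

\subsection{A ladder of limit prices}

Both policies ignore the price and the value of $\kappa$. We may assume that $n$
is large. Let
\[
x_k=\log\frac{n+1-k}k\quad(1\leq k\leq n),\qquad d_k=x_{k-1}-x_k\quad(k\geq2).
\]
Then $d_k<2$ and $d_k\leq3/\min(k,n+1-k)\leq6e^{|x_k|}/n$. For $i\in\mathbb Z$,
\emph{band $i$} consists of the orders $k\geq2$ with $i\leq x_k<i+1$. In this
band,
\[
d_k\leq\delta:=17e^{|i|}/n.
\]
Write $x(t)=x_k$ for $T_k\leq t<T_{k+1}$. Every $\kappa$-martingale satisfies
\begin{equation}\label{eq tail}
P\Big(\sup_{t\leq T}|X_t|\geq x\Big)\leq2e^{-x^2/(2\kappa^2T)}.
\end{equation}

We will have $x_k\leq Y_k\leq x_k+1$. Outside an event of probability $K/n$, the
price stays in $(1-\log n,\log n-1)$. The first order is then not marketable,
and some order is filled provided $T_n\leq T$. It remains to bound the
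probability of a market fill in each band. Such a fill occurs at a bid in
$[i,i+4]$.

\subsection{Equal windows with a random offset}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm pred}]
Let $h=(T-\ell)/n$, $T_k=\ell+(k-1)h$ and $Y_k=x_k+\zeta$, with $\zeta$ uniform
on $[0,1]$. For $t\geq\ell$, define
\[
L_t=\sup_{\ell\leq r\leq t}(X_r-x(r)),\qquad Z_t=L_t-X_t+x(t)\geq0.
\]
Order $k\geq2$ receives a market fill exactly when
$L_{T_k-}<\zeta\leq L_{T_k}$. This interval has length $(d_k-Z_{T_k-})_+$.

Fix a nonempty band $i$, with first and last arrival times $t_-$ and $t_+$. Let
$\theta$ be the first time in $[t_-,t_+]$ at which $X\in[i,i+4]$, with
$\theta=\infty$ if there is none. By \eqref{eq tail},
$\pi_i:=P(\theta<\infty)\leq Ke^{-ci^2}$. The probability $P_i$ of a market fill
in the band satisfies
\[
P_i\leq\E\sum_{k:\ \theta\leq T_k\leq t_+}(\delta-Z_{T_k-})_+.
\]

Suppose $\delta^2\leq h$. The first term of the sum is at most $\delta$, and all
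others have $T_{k-1}\geq\theta$. Within a window, $dZ=dL-dX$, and $L$ increases
only when $Z=0$. Since $U_x(s,0)=0$, the process $U(T_k-t+\delta^2,Z_t)$ is a
supermartingale on $[T_{k-1},T_k)$. By \eqref{eq tent}, for $t$ in the first
half of this window,
\[
\E[(\delta-Z_{T_k-})_+\mid\mathcal F_t]\leq
K\delta^{2\beta}h^{1/2-\beta}e^{-Z_t/\sqrt h}.
\]
Averaging over $t$ and summing over $k$ gives
\[
P_i\leq\delta\pi_i+K\delta^{2\beta}h^{-1/2-\beta}\,
\E\int_{\theta\wedge t_+}^{t_+}e^{-Z_t/\sqrt h}\,dt.
\]
Apply It\^o's formula to $e^{-Z/\sqrt h}$, whose jumps are nonnegative. We
obtain
\[
\frac1{2h}\E\int_{\theta\wedge t_+}^{t_+}e^{-Z_t/\sqrt h}\,dt
\leq\pi_i+\frac{\E[L_{t_+}-L_{\theta\wedge t_+}]}{\sqrt h}
\leq\frac{K\pi_i}{\sqrt h}.
\]
The last step uses
$L_{t_+}-L_\theta\leq1+\sup_{\theta\leq t\leq t_+}(X_t-X_\theta)$. Therefore
\[
P_i\leq K\big(\delta+(\delta^2/h)^\beta\big)\pi_i
\leq Ke^{2|i|-ci^2}n^{-\beta}.
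\]
This also holds when $\delta^2>h$, because $P_i\leq\pi_i$. Summing over $i$
finishes the proof.
\end{proof}

\subsection{Poisson repricing}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm rand}]
Let $Y_k=x_k$. Send the first order at time zero, and the others at the points
of an independent Poisson process of rate $\mu=2n/(T-\ell)$. Chebyshev's
inequality gives $P(T_n>T)\leq K/n$.

Let $\tau\leq T$ be the time of sale, and let $Z_t=x(t)-X_t$, which is positive
on $[\ell,\tau)$. Fix band $i$. Let $\theta$ be the first time from $\ell$ on at
which $X\in[i,i+4]$. A market fill in the band requires an arrival at a time
$t\in[\theta,\tau]$ with $Z_{t-}\leq\delta$. By the compensation formula, its
probability is at most
\[
\mu\,\E\int_{\theta\wedge\tau}^\tau\one_{\{Z_t\leq\delta\}}\,dt.
\]
The process $(\delta-(Z_t)_+)_+^2$ takes values in $[0,\delta^2]$ and jumps only
upward. Before $\tau$, its continuous part has drift
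$\one_{\{Z_t\leq\delta\}}\,d\langle X\rangle_t$. So the last display is at most
\[
\mu\delta^2P(\theta\leq T)\leq Ke^{2|i|-ci^2}/n.
\]
Summing over $i$ finishes the proof.
\end{proof}

\subsection{Discussion}

The last proof shows why a random clock helps. A price with volatility at least
one spends an expected time of at most $\delta^2$ within $\delta$ of a
descending limit price before the fill. Varying the volatility can move this
time onto arrivals that are known in advance, but it cannot do so for Poisson
arrivals.

The price laws in the lower bounds depend on the policy, and their volatility
changes on very short time scales. The theorems describe what a policy can
guarantee, and make no claim about typical markets. We have not tracked the
dependence of the constants on $\ell$ and $T$. We have also not found the exact
order of $\varepsilon_n^{\rm det}$ for $\kappa>1$. Theorems \ref{thm pred} and
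\ref{thm det} bound it only from below.

\appendix
\section{Calculations}

We prove Theorem \ref{thm many}. Throughout, $\kappa>1$ and $p=1/\beta\in(1,2)$.
Constants $c$ and $K$ now depend only on $\kappa$, $H_0$ and $H$.

The plan is to solve \eqref{eq G} backward in calendar time, adding a reward of
width $\delta_k$ at each $t_k$. We construct a functional of $v=-u_x$ that does
not decrease along the equation and gains a fixed multiple of $\delta_k^2$ at
each addition.

\subsection{The functional}

Put $\Xi(z)=zV'/V$ and $\Gamma(z)=-z\Xi'$. Equation \eqref{eq V} becomes
\begin{equation}\label{eq riccati}
\sigma^2\Gamma=\sigma^2(\Xi^2-\Xi)+z^2(\Xi+2\beta)
=2\beta z^2+\Xi\big(\sigma^2(\Xi-1)+z^2\big).
\end{equation}
By \eqref{eq sturm}, both factors of the last product are positive for $z<a$,
and both are negative for $z>a$. So $\Xi$ decreases from $1$ to $-\infty$. The
second factor is at most $z^2$ on $(0,a)$ and is bounded on $(a,\infty)$. Hence
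\begin{equation}\label{eq gamma}
2\beta z^2\leq\sigma^2\Gamma\leq Kz^2.
\end{equation}

From now on, we regard functions of $z>0$ also as functions of $\xi=\Xi(z)<1$.
A dot denotes $d/d\xi=-(z/\Gamma)\,d/dz$. With
$\Theta(z)=\int_0^zy\,\sigma(y)^{-2}dy$, define
\[
m=\frac{V^{2-p}e^\Theta}z,\qquad
\alpha=\frac{\sigma^2\Gamma}{2\beta z^2}\,m,\qquad
\rho=\frac{\alpha-m}\Gamma,\qquad
\chi=-\frac\beta2z^2\alpha.
\]
By \eqref{eq gamma}, $\rho\geq0$. All four functions are continuous, since
$\sigma^2\Gamma$ is continuous and equals $2\beta z^2$ at $z=a$. Define
$\psi\in C^2(-\infty,1)$ by
\[
\ddot\psi=-\rho,\qquad\dot\psi(0)=0,\qquad\psi(0)=\beta\,\alpha|_{z=a}.
\]
Then $\psi$ is concave and $\psi\leq\psi(0)$. For a positive function $v$ on
$(0,\infty)$ with $xv'<v$, set
\[
\cE(v)=\int_0^\infty x\,v^p\,\psi\Big(\frac{xv'}v\Big)\,dx.
\]

\begin{lem}\label{lem algebra}
For $\xi\neq0$,
\begin{equation}\label{eq algebra}
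\begin{gathered}
p\psi-(2+p\xi)\dot\psi=\alpha,\\
2\dot\chi=\sigma^2m-z^2(\xi+2\beta)\rho,\qquad
2(p\xi\chi-\Gamma\dot\chi)=-z^2(\xi+2\beta)m.
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{eq growth}
|\psi|+|\dot\psi|+|\chi|\leq KV(z)^{1-p}(1+z^2)(1+|\log z|),
\end{equation}
and $0<\cE(V)<\infty$.
\end{lem}

\begin{proof}
Differentiating \eqref{eq riccati} gives
\[
z(\sigma^2\Gamma)'=-\sigma^2\Gamma\,(2\xi-1+z^2/\sigma^2)+2z^2(\xi+2\beta).
\]
The bracket $2\xi-1+z^2/\sigma^2$ equals $z\frac d{dz}\log(V^2e^\Theta/z)$.
Since $z^2V^p\alpha=\frac p2\sigma^2\Gamma\,V^2e^\Theta/z$, it follows that
\[
z(z^2V^p\alpha)'=(2+p\xi)\,z^2V^pm.
\]
Equivalently, $\dot\alpha=(2+p\xi)\rho$. The two sides of the first identity in
\eqref{eq algebra} thus have the same derivative, and they agree at $\xi=0$. The
second identity follows by differentiating $\chi$ and using
$2\beta z^2\alpha/\Gamma=\sigma^2m$. The third follows from the second and
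$\rho\Gamma=\alpha-m$.

The function $Ve^\Theta/z$ is bounded, so
$0\leq\rho\Gamma\leq\alpha\leq KV^{1-p}$. Since $V^{1-p}$ increases as $z$ moves
away from $a$,
\[
|\dot\psi|=\Big|\int_a^z\rho\Gamma\,\frac{dy}y\Big|\leq KV(z)^{1-p}|\log(z/a)|.
\]
Together with $|\psi|\leq\psi(0)+|\xi\dot\psi|$ and $|\xi|\leq K(1+z^2)$, this
gives \eqref{eq growth}.

Finally, the first identity gives $(z^2V^p\dot\psi)'=zV^p(p\psi-m)$. The
boundary terms vanish by \eqref{eq growth}. Hence
$\cE(V)=\beta\int_0^\infty V^2e^\Theta dz$, which is positive and finite.
\end{proof}

\subsection{Monotonicity}

Fix $Q>0$. Let $u^0=QU$ and $v^0=-u^0_x=Qs^{-\beta}V(x/\sqrt s)$ for $x\geq0$.
Call a function $v$ on $[0,\infty)$ \emph{regular at time $s\geq1$} if:
\begin{enumerate}
\item[(a)] $v(0)=0$ and $v\geq v^0(s,\cdot)$;
\item[(b)] for some $\gamma,\epsilon\in(0,1)$ and $\Lambda<\infty$, and all
$x\geq0$,
\[
\|v-v^0(s,\cdot)\|_{C^{1,\gamma}[x,x+1]}\leq
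\Lambda\exp\Big(-\frac{x^2}{2\kappa^2(s-\epsilon)}\Big);
\]
\item[(c)] $(v-xv')/x^3$ has a positive lower bound on each interval $(0,R]$.
\end{enumerate}
These conditions serve to justify integration by parts. Their constants will not
enter the final estimate. The function $v^0(s,\cdot)$ is regular by
\eqref{eq gamma}.

For regular $v$, put $\xi=xv'/v<1$ and $z=\Xi^{-1}(\xi)$. As $x\to0$, $v$ is
comparable to $x$ and $\xi\to1$. By \eqref{eq sturm} we have $z^2\geq1-\xi$
there, so (c) bounds $z/x$ from below. As $x\to\infty$, (b) gives $v\sim v^0$
and $z=x/\sqrt s+o(1)$. Thus \eqref{eq growth} yields
\begin{equation}\label{eq ends}
v^{p-1}\big(|\psi|+|\dot\psi|+|\chi|\big)(\xi)=
\begin{cases}O(|\log x|)&x\to0,\\O(e^x)&x\to\infty.\end{cases}
\end{equation}
In particular, the integral $\cE(v)$ converges absolutely.

\begin{lem}\label{lem add}
Let $v$ be regular at time $s$, let $0<\delta\leq\frac12$, and put
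$v_\delta(x)=V(x/\delta)$. Then $\tilde v=(v^p+v_\delta^p)^{1/p}$ is regular at
time $s$, and
\[
v\leq\tilde v\leq v+v_\delta,\qquad\cE(\tilde v)\geq\cE(v)+\delta^2\cE(V).
\]
\end{lem}

\begin{proof}
The ratio $x\tilde v'/\tilde v$ is the average of $xv'/v$ and
$xv_\delta'/v_\delta$, with weights proportional to $v^p$ and $v_\delta^p$. This
gives (c). By concavity of $\psi$, it also gives
$\cE(\tilde v)\geq\cE(v)+\cE(v_\delta)$, and $\cE(v_\delta)=\delta^2\cE(V)$ by
scaling.

Condition (a) and the bounds on $\tilde v$ are immediate. The ratio $v_\delta/v$
is positive and H\"older continuous up to zero, so $\tilde v$ is locally
$C^{1,\gamma}$ on $[0,\infty)$. At infinity this ratio tends to zero, and the
logarithmic derivatives of $v$ and $v_\delta$ have polynomially bounded H\"older
norms. So the $C^{1,\gamma}[x,x+1]$ norm of $\tilde v-v$ is at most
$e^{O(x)}v_\delta(x)$. As $\delta^2\leq\frac14$ and $s\geq1$, this gives (b).
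\end{proof}

We use the classical theory of convex uniformly parabolic equations
\cite[Chapter 6]{Kr87}, \cite[Chapter XIV]{Lie} in the following form. For small
$\gamma>0$ and data in $C^{2,\gamma}(\R)$ at time $s_0$, equation \eqref{eq G}
has a unique bounded solution. It is of class $C^{1+\gamma/2,\,2+\gamma}$ up to
time $s_0$, and the comparison principle holds. On bounded time intervals,
$\|u(s,\cdot)\|_{C^{2,\gamma}[x,x+1]}$ is at most a constant times
\[
\sup_{[s_0,s]\times[x-1,x+2]}|u|+\|u(s_0,\cdot)\|_{C^{2,\gamma}[x-1,x+2]}.
\]

\begin{lem}\label{lem flow}
Let $v(s_0,\cdot)$ be regular at time $s_0$. Let $u$ solve \eqref{eq G} with
$u(s_0,x)=\int_{|x|}^\infty v(s_0,y)\,dy$, and put $v=-u_x$. Then $v(s,\cdot)$
is regular at every time $s\geq s_0$, and $\cE(v(s,\cdot))$ is nondecreasing.
\end{lem}

\begin{proof}
We work on a bounded interval $[s_0,s_1]$, and all bounds below are uniform on
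it. The values of $\Lambda$, $\epsilon$ and $\gamma$ may change.

\emph{Condition (b).} Initially, $0\leq u-u^0\leq\Lambda U(s-\epsilon,x)$. This
persists by comparison, because $G$ is sublinear. The local estimate bounds the
$C^{2,\gamma}[x,x+1]$ norms of $u$ and $u^0$ by
$\Lambda\exp(-x^2/(2\kappa^2s)+\Lambda x)$ for $x\geq0$. Interpolating between
these two bounds on $u-u^0$ gives (b), with smaller $\gamma$ and $\epsilon$.

\emph{The equation for $v$.} A spatial difference quotient $w$ of $u$ satisfies
$w_s=Aw_{xx}$, with $A$ measurable and $\frac12\leq A\leq\frac12\kappa^2$.
Multiply by $w_{xx}$ times the square of a cutoff, and integrate by parts. This
bounds the $L^2$ norms of $v_s$ and $v_{xx}$ on an interior box by a constant
times the supremum of $|v_x|$ on a slightly larger box. Consequently, almost
everywhere,
\begin{equation}\label{eq v}
v_s=-\partial_xG(-v_x)=\tfrac12\sigma^2v_{xx},
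\end{equation}
where $\sigma=1$ if $v_x>0$ and $\sigma=\kappa$ otherwise.

\emph{Condition (a).} Since $u$ is even, $v(s,0)=0$. Both $v$ and $v^0$ satisfy
\eqref{eq v}. Test the difference of the equations against $(v^0-v)_+$ on
$x>0$. Since $G$ is increasing, $\int_0^\infty(v^0-v)_+^2dx$ is nonincreasing,
so it stays zero.

\emph{Condition (c).} Let $w=v-xv_x$. By (b), $v_x<0$ at $x=R$ for all large
$R$. Choose $\epsilon>0$ so that, on $[0,R]$, we have $w\geq\epsilon x^3$ at
time $s_0$ and $v^0\geq\epsilon x^3$ at all times. Where $v_x\leq0$, we have
$w\geq v\geq\epsilon x^3$. Where $v_x>0$, the function $v$ is a smooth solution
of the heat equation, and
\[
w_s=\tfrac12w_{xx}-w_x/x.
\]
The function $x^3$ solves the same equation, and $w=0$ at $x=0$. The maximum
principle on the set $\{v_x>0\}$ gives $w\geq\epsilon x^3$ throughout $[0,R]$.

\emph{Monotonicity.} Let $\xi=xv_x/v$, and evaluate $z$, $\Gamma$, $m$, $\rho$,
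$\psi$ and $\chi$ at $\xi$. The two meanings of $\sigma$ agree, since $v_x>0$
exactly when $z<a$. Put $\omega=x\xi_x+\Gamma$. By \eqref{eq v} and
\eqref{eq riccati},
\[
2x^2v_s/v=\sigma^2(x\xi_x+\xi^2-\xi)=\sigma^2\omega-z^2(\xi+2\beta).
\]
The product rule and the first identity in \eqref{eq algebra} give
\begin{align*}
\partial_s(xv^p\psi)-\partial_x(x^2v^{p-1}\dot\psi\,v_s)
&=xv^{p-1}v_s\,(\alpha+\rho x\xi_x)\\
&=\frac{v^p}{2x}\big(\sigma^2\omega-z^2(\xi+2\beta)\big)(m+\rho\omega).
\end{align*}
The first equality holds for any smooth $v>0$ with $\xi<1$. By mollification it
holds for our $v$ in the sense of distributions on $x>0$, because $\psi\in C^2$,
$v_x$ is continuous, and $v_s,v_{xx}\in L^2_{\rm loc}$. The other two identities
in \eqref{eq algebra} give
\[
\partial_x(v^p\chi)=\frac{v^p}{2x}
\Big(\big(\sigma^2m-z^2(\xi+2\beta)\rho\big)\omega-z^2(\xi+2\beta)m\Big).
\]
Here $\chi$ is locally Lipschitz. On $\{\xi=0\}$ we have $\xi_x=0$ almost
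everywhere, and we use the one-sided values from $z>a$. Subtracting the last two
displays, we arrive at
\begin{equation}\label{eq monotone}
\partial_s(xv^p\psi)-\partial_x\big(x^2v^{p-1}\dot\psi\,v_s+v^p\chi\big)
=\frac{v^p}{2x}\,\sigma^2\rho\,\omega^2\geq0.
\end{equation}

Integrate \eqref{eq monotone} between two times in $(s_0,s_1)$, against a cutoff
that rises on $[1/R,2/R]$ and falls on $[R,R+1]$. The flux terms vanish as
$R\to\infty$. This follows from \eqref{eq ends}, the $L^2$ bound on $v_s$, and
the Gaussian decay of $v$ and $v_x$. Finally, \eqref{eq ends} and dominated
convergence show that $\cE(v(s,\cdot))$ is continuous on $[s_0,s_1]$. This
proves the lemma.
\end{proof}

\subsection{The martingale}

\begin{lem}\label{lem gauss}
There is $Q_0=Q_0(\kappa,H)>0$ with the following property. For finitely many
$t_k\in[0,H]$ and $\delta_k>0$ with $Q=\sum_k\delta_k^2\leq Q_0$, some
$\kappa$-martingale $Z$ satisfies
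\[
\E\sum_k\delta_kF(Z_{t_k}/\delta_k)\geq cQ^\beta.
\]
\end{lem}

\begin{proof}
Take $Q_0\leq\frac14$. Start from $v^0(1,\cdot)$ at $s=1$, and evolve as in
Lemma \ref{lem flow} until $s=1+H$. At each time $s=1+H-t_k$, apply Lemma
\ref{lem add} with $\delta=\delta_k$. This raises $u=\int_{|x|}^\infty v$ by an
amount between $0$ and $\delta_kF(x/\delta_k)$. Let $\hat u$ and $\hat v$ be the
final functions, and put $u_*=\hat u(0)$. The two lemmas give
\begin{equation}\label{eq gain}
Q\,\cE(V)\leq\cE(\hat v)\leq\psi(0)\int_0^\infty x\,\hat v^p\,dx.
\end{equation}

We bound the right side in terms of $u_*$. Each $u(s,\cdot)$ is even and
decreasing in $|x|$. Also, $u$ is a supersolution of the standard heat equation,
and it jumps only upward. Hence $u_*\geq u(s,1)\,P(|B_H|\leq1)$ for every $s$,
where $B$ is a Brownian motion.

On $x\geq1$, the initial function is at most $KQe^{-x}$, and jump $k$ is at most
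$K\delta_k^2e^{-x}$. Compare $u$ on this half-line with multiples of the
solution $e^{\kappa^2s/2-x}$, and use $\hat u\leq u_*$ on $[0,1]$. This gives
\[
\hat u(x)\leq K(u_*+Q)e^{-x}\qquad(x\geq0).
\]
By (c), $\hat v(x)/x$ is decreasing, so
$\hat u(x/2)\geq\int_{x/2}^x\hat v\geq\frac38x\hat v(x)$. Since $p<2$,
\eqref{eq gain} now gives
\[
Q\leq K(u_*+Q)^p\int_0^\infty x^{1-p}e^{-px/2}\,dx\leq K(u_*+Q)^p.
\]
Thus $u_*\geq cQ^\beta-Q$.

Let $Z$ be a weak solution of $dZ=\Sigma(t,Z)\,dB$ with $Z_0=0$, where
$\Sigma(t,x)=\kappa$ if $t<H$ and $u_{xx}(1+H-t,x)>0$, and $\Sigma=1$ otherwise.
By It\^o's formula, $u(1+H-t,Z_t)$ is a martingale between the times $t_k$. At
$t_k$, reward $k$ lowers it by at most $\delta_kF(Z_{t_k}/\delta_k)$. Its
terminal value is at most $QF(0)$. Therefore
\[
\E\sum_k\delta_kF(Z_{t_k}/\delta_k)\geq u_*-QF(0)\geq cQ^\beta-KQ.
\]
Since $\beta<1$, this proves the lemma for small $Q_0$.
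\end{proof}

\begin{proof}[Proof of Theorem \ref{thm many}]
Let $\eta=\min\{H_0,1/(16\kappa^2)\}$. We claim that every $\kappa$-martingale
satisfies
\begin{equation}\label{eq last}
\E\big[(\delta-|Z_t|)_+\mid\mathcal F_{t-\eta\delta^2}\big]
\geq c\,\delta\exp\Big(-\frac{Z_{t-\eta\delta^2}^2}{\eta\delta^2}\Big)
\qquad(\delta>0,\ t\geq\eta\delta^2).
\end{equation}
By scaling, take $\delta=1$. The function $g(r,x)=r^{-\kappa^2}e^{-x^2/r}$
satisfies $g_r\leq\frac12\Sigma^2g_{xx}$ for every $\Sigma\in[1,\kappa]$. On
$|x|\geq\frac12$ it is bounded, and it tends to zero uniformly as $r\to0$. Start
the submartingale $g(t-t',Z_{t'})$ at $t'=t-\eta$, and stop it when $Z$ enters
$[-\frac12,\frac12]$. This shows that entry occurs before $t$ with conditional
probability at least $c\exp(-Z_{t-\eta}^2/\eta)$. After entry, the conditional
mean of $(1-|Z_t|)_+$ is at least $\frac12-\kappa\sqrt\eta\geq\frac14$. This
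proves \eqref{eq last}.

Discard the terms with $\delta_k=0$. Choose $\epsilon>0$ with
$\epsilon^2=\min\{Q_0,\eta/(4\kappa^2)\}$. Since
$F(z)\leq Ke^{-z^2/(4\kappa^2)}$, we have
\[
F\Big(\frac x{\epsilon\delta}\Big)\leq K\exp\Big(-\frac{x^2}{\eta\delta^2}\Big).
\]
Apply Lemma \ref{lem gauss} with times $t_k-\eta\delta_k^2\in[0,H]$ and widths
$\epsilon\delta_k$. Summing \eqref{eq last} over $k$ for the resulting
martingale gives \eqref{eq many}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} S. N. Armstrong and M. Trokhimtchouk, \emph{Long-time asymptotics
for fully nonlinear homogeneous parabolic equations}, Calc. Var. Partial
Differential Equations \textbf{38} (2010), 521--540.

\bibitem{AZ} S. N. Armstrong and O. Zeitouni, \emph{Local asymptotics for
controlled martingales}, Ann. Appl. Probab. \textbf{26} (2016), 1467--1494.

\bibitem{ALP} M. Avellaneda, A. Levy and A. Par\'as, \emph{Pricing and hedging
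derivative securities in markets with uncertain volatilities}, Appl. Math.
Finance \textbf{2} (1995), 73--88.

\bibitem{BS} G. I. Barenblatt and G. I. Sivashinskii, \emph{Self-similar
solutions of the second kind in nonlinear filtration}, Prikl. Mat. Mekh.
\textbf{33} (1969), 861--870.

\bibitem{BHS} P. Bergault, Y. Hafsi and L. S\'anchez-Betancourt, \emph{Trading
in CEXs and DEXs with priority fees and stochastic delays}, arXiv:2602.10798
(2026).

\bibitem{CDJ} \'A. Cartea, R. Donnelly and S. Jaimungal, \emph{Algorithmic
trading with model uncertainty}, SIAM J. Financial Math. \textbf{8} (2017),
635--671.

\bibitem{CS} \'A. Cartea and L. S\'anchez-Betancourt, \emph{Optimal execution
with stochastic delay}, Finance Stoch. \textbf{27} (2023), 1--47.

\bibitem{Da} B. Davis, \emph{On the $L^p$ norms of stochastic integrals and
other martingales}, Duke Math. J. \textbf{43} (1976), 697--704.

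\bibitem{GW} X. Gao and Y. Wang, \emph{Optimal market making in the presence of
latency}, arXiv:1806.05849 (2018).

\bibitem{GPZ} O. Gurel-Gurevich, Y. Peres and O. Zeitouni, \emph{Localization
for controlled random walks and martingales}, Electron. Commun. Probab.
\textbf{19} (2014).

\bibitem{KPV} S. Kamin, L. A. Peletier and J. L. V\'azquez, \emph{On the
Barenblatt equation of elasto-plastic filtration}, Indiana Univ. Math. J.
\textbf{40} (1991), 1333--1362.

\bibitem{Kr80} N. V. Krylov, \emph{Controlled diffusion processes}, Springer,
1980.

\bibitem{Kr87} N. V. Krylov, \emph{Nonlinear elliptic and parabolic equations of
the second order}, Reidel, 1987.

\bibitem{LM} C.-A. Lehalle and O. Mounjid, \emph{Limit order strategic placement
with adverse selection risk and the role of latency}, arXiv:1610.00261 (2016).

\bibitem{Lie} G. M. Lieberman, \emph{Second order parabolic differential
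equations}, World Scientific, 1996.

\bibitem{Ly} T. J. Lyons, \emph{Uncertain volatility and the risk-free synthesis
of derivatives}, Appl. Math. Finance \textbf{2} (1995), 117--133.

\bibitem{MSS} C. Ma, G. P. Saggese and P. Smith, \emph{The effect of latency on
optimal order execution policy}, arXiv:2504.00846 (2025).

\bibitem{Mac} V. Maciejewski, \emph{Model-free passive execution via order-level
shadowing}, arXiv:2609.18019 (2026).

\bibitem{McN} J. M. McNamara, \emph{A regularity condition on the transition
probability measure of a diffusion process}, Stochastics \textbf{15} (1985),
161--182.

\bibitem{MS} C. C. Moallemi and M. Sa\u{g}lam, \emph{The cost of latency in
high-frequency trading}, Oper. Res. \textbf{61} (2013), 1070--1086.

\bibitem{DLMF} F. W. J. Olver et al. (eds.), \emph{NIST handbook of mathematical
functions}, Cambridge University Press, 2010.

\bibitem{Wo} R. W. Wolff, \emph{Poisson arrivals see time averages}, Oper. Res.
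\textbf{30} (1982), 223--231.

\bibitem{Ze} T. I. Zelenyak, \emph{Stabilization of solutions of boundary value
problems for a second order parabolic equation with one space variable},
Differential Equations \textbf{4} (1968), 17--22.

\end{thebibliography}

\end{document}
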